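\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Canonical correlation analysis with sparse regressions in an unknown basis: Minimax rates and the role of the weakest correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Canonical correlation analysis (CCA) does not depend on the coordinates in which the variables are recorded. Eigenvector-based sparse CCA does. It assumes that each of $d$ responses has an $s$-sparse regression on $p$ predictors, and a rotation of the responses destroys this property. We ask what can be estimated from $n$ Gaussian observations when the property holds only in some unknown, well-conditioned basis. Up to a factor $\log p$, the minimax squared error for the leading canonical pair is $\{d+(ds)^{3/4}+s\sqrt d\}/n$. A canonical vector with $ds$ nonzero entries can therefore be estimated from far fewer than $ds$ observations, where existing bounds for sparse CCA give no information. The middle term is the cost of not knowing the basis. It is caused by canonical correlations that are small but not zero, and it disappears when all nonzero correlations exceed $\sqrt{d/n}$. We determine the rate as a function of the rank and of the smallest nonzero correlation. A single estimator attains it without knowing any of the parameters. The estimator uses exhaustive search, so the results describe statistical rather than computational limits.
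\end{abstract}

\section{Introduction}\label{secintro}

Canonical correlation analysis (CCA) \cite{hotelling} describes the dependence between two random vectors $x\in\RR^p$ and $y\in\RR^d$ through pairs of maximally correlated linear combinations. An invertible linear change of either vector leaves the canonical correlations and the canonical variables as they were. Sparse CCA gives up some of this invariance, because sparsity refers to coordinates. For a vector $x$ with more coordinates than observations, such as a genotype, the loss is unavoidable. For a shorter vector $y$, such as a list of image features, it is less clear that the recorded coordinates should matter.

Wang and Zhou \cite{wangzhou} proposed eigenvector-based sparse CCA (E-CCA) for the case $p\gg n>d$. Their method fits a Lasso to each coordinate of $y$ and then solves one $d\times d$ eigenvector problem. Their model differs from the usual one in an interesting way. Each response depends on at most $s$ predictors, but different responses may use different predictors. A canonical vector can then have $ds$ nonzero entries. This model is tied to the coordinates of $y$, since after a generic rotation every response depends on all $ds$ predictors. Such changes of coordinates are routine. In the histology study of \cite{wangzhou}, for instance, principal components replace the responses before the Lassos are fitted.

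This suggests a question. \emph{Suppose that the regressions are sparse in some basis of the responses, and that nobody tells us which. How well can the canonical vectors be estimated?} One might expect to pay for the $d^2$ parameters of the basis, or at least for the $ds$ nonzero entries of the canonical vector. We show that neither payment is needed. Up to a factor $\log p$, the minimax squared error for a well-separated leading pair is
\begin{align}\label{headline}
\frac{d+(ds)^{3/4}+s\sqrt d}{n}.
\end{align}
If the basis is known, the middle term is absent. The basis is thus valuable when $d^{1/3}\ll s\ll d$, and it is never worth more than a factor $d^{1/8}$, apart from logarithms.

Our main theorems also describe how the rate depends on the other canonical correlations. For a polynomial range of sample sizes, the size of the \emph{weakest} nonzero correlation decides whether the \emph{strongest} canonical vector can be estimated consistently. Larger residual correlations help, because they carry information about the basis.

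Section \ref{secprelim} fixes notation and reviews earlier work. Section \ref{secmain} describes the estimator and states the upper and lower bounds, and Section \ref{secexamples} works out two special cases. Section \ref{secconclusion} lists what remains open. The two theorems are proved in Sections \ref{secupper} and \ref{seclower}.

\section{Preliminaries}\label{secprelim}

We first recall the regression form of CCA, and then the results with which ours should be compared.

\subsection{Classical canonical correlation analysis}

Let $(x,y)$ be centered, with nonsingular covariance matrices $\Sigma_{xx}$ and $\Sigma_{yy}$. Write
\[
y=B_*x+\epsilon,\qquad B_*=\Sigma_{yx}\Sigma_{xx}^{-1},\qquad H=B_*\Sigma_{xx}B_*^\top=\Sigma_{yy}-\Sigma_{\epsilon\epsilon}.
\]
The canonical correlations $\rho_1\ge\dots\ge\rho_d\ge0$ and the canonical vectors are given by
\begin{align}\label{eigen}
Ha_k=\rho_k^2\Sigma_{yy}a_k,\qquad a_k^\top\Sigma_{yy}a_l=1_{\{k=l\}},\qquad b_k=\frac{B_*^\top a_k}{\|B_*^\top a_k\|},
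\end{align}
where $b_k$ is defined when $\rho_k>0$. Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ will be the Frobenius norm. We use the losses
\[
\ell_a(\hat a_k)=\min_{\pm}\|\Sigma_{yy}^{1/2}(\hat a_k\pm a_k)\|^2,\qquad \ell_b(\hat b_k)=\min_{\pm}\|\hat b_k\pm b_k\|^2,
\]
neither of which depends on the coordinates of $y$. The data are $n$ independent copies of $(x,y)$, stored as the columns of matrices $X$ and $Y$. We assume $n\le p$ throughout.

\subsection{Sparse canonical correlation analysis}

When the rows of $B_*$ are $s$-sparse, Theorem 1 of \cite{wangzhou} bounds the squared errors of E-CCA by a multiple of $d(d+s)\log p/n$.

Most other theory assumes that the canonical vectors on the $x$ side are supported on $s_u$ coordinates \cite{chen}. Gao, Ma, Ren and Zhou \cite{gmrz} found the minimax rate in that model. For one strong leading pair and an unrestricted $a_1$, it is $\{d+s_u\log(ep/s_u)\}/n$. They also showed that residual correlations, if sufficiently smaller than the leading one, do not affect the rate. For $r$ pairs with correlations at least $\tau$, Gao, Ma and Zhou \cite{gmz} obtained the rate $s_u\{r+\log(ep/s_u)\}/(n\tau^2)$ for the canonical subspace. Donnat and Tuzhilina \cite{donnat} treat the unbalanced case by whitening $y$ and applying a group Lasso, with squared subspace error of order $rs_u(d+\log p)/(n\tau^2)$. Recent extensions to decaying signals \cite{xu} and to transfer learning \cite{fu} also place the sparsity on the canonical vectors.

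Sparsity of $b_k$ does not refer to a basis of $y$, so such results apply to our problem. However, $s_u$ can be as large as $ds$, and the rates just quoted tend to zero only if $n\gg ds$. To our knowledge, no earlier result covers smaller samples when the basis is unknown.

\subsection{Other related methods}

An unknown square matrix times a sparse matrix is the object of dictionary learning \cite{spielman}. There the aim is to identify the two factors, usually under a random model for the sparse one. Our sparse factor is arbitrary and need not be identifiable. Klopp and Tsybakov \cite{kt} estimate matrices with sparse rows under entrywise losses. Klopp, Lu, Tsybakov and Zhou \cite{kltz} treat a family of models that includes dictionary learning, and find that its structure does not improve the rate in spectral norm. Our model bounds the condition number of the dictionary and the number of times each atom is used, and under these restrictions the spectral rate does improve.

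Several ideas in the proofs are borrowed. The upper bound uses Maurey's sampling argument \cite{pisier} and penalized model selection \cite{birge}. It also uses the fact that a regression error enters a residual covariance only at second order, as in \cite{ren}. The extra factor $d/(n\tau^2)$ in the error of a weak singular subspace is familiar from \cite{caizhang}; see \cite{cck} for a recent multitask version. The lower bound combines Assouad's method with the overlap calculation for sparse mixtures used in \cite{baraud,collier}.

\section{Basis-free sparse canonical correlation analysis}\label{secmain}

This section gives the estimator and then its rate, together with a lower bound.

\subsection{Methodology}

We do not estimate the basis. Instead we look for a few sparse linear combinations of $x$ that jointly explain as much of the whitened $y$ as possible. Their coefficient vectors span a subspace $\hat V\subset\RR^p$. We compare only subspaces of equal dimension, so that the expected contribution of the noise cancels. This cancellation is the reason that the $d^2$ parameters of the basis do not appear in the rate.

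The subspace $\hat V$ is close to the hidden sparse regression vectors on average. This is not yet enough, because a canonical vector combines many of them and their errors can add up. However, the part of such a combination that lies outside $\hat V$ can be approximated with only a few of the sparse vectors. We therefore regress $a^\top y$ on the features from $\hat V$ and on a small additional set of predictors, chosen separately for each direction $a$. These fits are merged into one matrix $\hat B$. As in E-CCA, a single eigenvector problem then gives all canonical pairs.

For a subspace $V\subset\RR^p$, let $P_V$ be the orthogonal projector onto $\{X^\top v:v\in V\}$. For $J\subset\{1,\dots,p\}$, let $\RR^J$ be the space of vectors supported on $J$. Let $\mathcal V_{l,j}$ be the family of $l$-dimensional subspaces spanned by $l$ integer vectors, each having at most $j$ nonzero entries, all of absolute value at most $p^3$. The restriction to integers only serves to make the family finite. Fix a finite $1/2$-net $\mathcal N$ of the unit sphere of $\RR^d$.

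\begin{algorithm}[ht]
\caption{Basis-free sparse CCA}\label{alg}
Split the data into four batches of size $N=\lfloor n/4\rfloor$. In Step $i$, the symbols $X,Y$ refer to batch $i$.
\begin{algorithmic}[1]
\State Replace $y$ by $(YY^\top/N)^{-1/2}y$ in the other three batches.
\State For $0\le l\le d$ and $1\le j\le p$, let $\hat V_{l,j}$ maximize $\|YP_V\|_F^2$ over $V\in\mathcal V_{l,j}$.
\State For each $a\in\mathcal N$, minimize
\[
\|Y^\top a-X^\top v\|^2+60|J|\log p
\]
over all $l$ and $j$, all $J$ with $|J|\le N/(100\log p)$, and all $v\in\hat V_{l,j}+\RR^J$. Call the minimizing vector $\hat v(a)$. Let $\hat B$ minimize $\max_{a\in\mathcal N}\|B^\top a-\hat v(a)\|$ over $B\in\RR^{d\times p}$.
\State Put $\hat\Sigma=YY^\top/N$ and $\hat H=\hat\Sigma-(Y-\hat BX)(Y-\hat BX)^\top/N$. Solve $\hat H\hat a_k=\hat\lambda_k\hat\Sigma\hat a_k$ with $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ and $\hat a_k^\top\hat\Sigma\hat a_k=1$. Let $\hat b_k$ be a unit vector in the direction of $\hat B^\top\hat a_k$.
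\State \textbf{Output:} $\hat B$ and all $(\hat\lambda_k,\hat a_k,\hat b_k)$, with $\hat B$ and $\hat a_k$ expressed in the original coordinates of $y$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical properties}

Fix $K\ge1$. The letters $c,C$ denote positive constants that depend at most on $K$ and may differ between occurrences. The notation $u\lesssim v$ means $u\le Cv$. Let $1\le s\le p$ and $1\le r\le d$ be integers, and let $\tau\ge0$.

\begin{assumption}\label{asx}
The vector $(x,y)$ is centered Gaussian, $\Sigma_{yy}$ is nonsingular, and the eigenvalues of $\Sigma_{xx}$ lie in $[1/K,K]$.
\end{assumption}

The matrix $\Sigma_{xx}$ is unknown, and neither it nor its inverse needs to be sparse. The next assumption says that a good basis exists.

\begin{assumption}\label{asbasis}
There is an invertible $T\in\RR^{d\times d}$ such that the eigenvalues of $T\Sigma_{yy}T^\top$ lie in $[1/K,K]$ and every row of $TB_*$ has at most $s$ nonzero entries.
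\end{assumption}

The hidden responses $Ty$ may be correlated, and their supports may overlap in any way.

\begin{proposition}
Suppose that $(x,y)$ is centered Gaussian, that the eigenvalues of $\Sigma_{xx}$ and $\Sigma_{\epsilon\epsilon}$ are bounded away from zero and infinity, and that $B_*$ has bounded norm and $s$-sparse rows, as in \cite{wangzhou}. Then $(x,Ry)$ satisfies Assumptions \ref{asx} and \ref{asbasis} for every invertible $R$, with $K$ independent of $R$.
\end{proposition}
\begin{proof}
Take $T=R^{-1}$. The eigenvalues of $B_*\Sigma_{xx}B_*^\top+\Sigma_{\epsilon\epsilon}$ lie between $\lambda_{\min}(\Sigma_{\epsilon\epsilon})$ and $\|B_*\|^2\|\Sigma_{xx}\|+\|\Sigma_{\epsilon\epsilon}\|$.
\end{proof}

\begin{assumption}\label{asspec}
At most $r$ canonical correlations are nonzero, and each nonzero one is at least $\tau$.
\end{assumption}

With $r=d$ and $\tau=0$, this is no restriction. Let $\mathcal P(s,r,\tau)$ be the class of distributions satisfying Assumptions \ref{asx}--\ref{asspec}. For real $s\ge1$, define
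\begin{align}\label{rate}
\gamma(s)=\min\left\{1,\ \max\left(\sqrt{\frac sd},\ \frac{n\tau^2}{d}\right)\right\},\qquad
\psi(s)=\frac1n\left(d+s\sqrt{\frac{r}{\gamma(s)}}\right).
\end{align}
Informally, $\gamma$ is the squared correlation with which a hidden coordinate direction can be learned in the least favorable case. Let $g_k=\min_{l\ne k}|\rho_k^2-\rho_l^2|$, with $g_1=1$ if $d=1$.

\begin{theorem}\label{thmupper}
Put $\bar\psi=\psi(s\log p)$ and $\delta=\sqrt{(d+\log p)/n}+\bar\psi$. There are constants $c,C$ for which the following holds whenever $\bar\psi\le c$. Under every distribution in $\mathcal P(s,r,\tau)$, with probability at least $1-C/p$, the output of Algorithm \ref{alg} satisfies
\[
\|\Sigma_{yy}^{-1/2}(\hat B-B_*)\|^2\le C\bar\psi,\qquad \max_k|\hat\lambda_k-\rho_k^2|\le C\delta,
\]
and, for all $k$ with $g_k\rho_k>0$,
\[
\ell_a(\hat a_k)\le\frac{C\delta^2}{g_k^2},\qquad \ell_b(\hat b_k)\le\frac{C\bar\psi}{g_k^2\rho_k^2}.
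\]
\end{theorem}

The algorithm uses none of $T,s,r,\tau,K$. Since $\delta^2\lesssim\bar\psi$, a well-separated pair is estimated with total loss of order $\bar\psi$. For the converse, let $\mathcal P_1(s,r,\tau)$ consist of the members of $\mathcal P(s,r,\tau)$ with $\rho_1^2-\rho_2^2\ge1/4$.

\begin{theorem}\label{thmlower}
There are absolute constants $c,d_0>0$ for which the following holds. Let $K\ge9$, $d\ge d_0$, $4d\le n\le p$ and $0\le\tau\le1/20$. Then
\[
\inf_{\hat a_1,\hat b_1}\ \sup_{\mathcal P_1(s,r,\tau)}{\rm Pr}\Big(\ell_a(\hat a_1)+\ell_b(\hat b_1)\ge c\min\{1,\psi(s)\}\Big)\ge\frac1{10}.
\]
If $s\sqrt{r/\gamma(s)}\ge d$, this holds for $\ell_b(\hat b_1)$ alone. In all cases it also holds for estimators of $B_*$ under the loss $\|\Sigma_{yy}^{-1/2}(\hat B-B_*)\|^2$.
\end{theorem}

As $\gamma$ is nondecreasing, $\psi(s\log p)\le\psi(s)\log p$. The two theorems therefore match up to a factor $\log p$.

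\begin{corollary}\label{cor}
Along any sequence of parameters satisfying the conditions of Theorem \ref{thmlower}, with $K$ fixed, the leading pair can be estimated uniformly consistently over $\mathcal P_1(s,r,\tau)$ if $\psi(s\log p)\to0$, and only if $\psi(s)\to0$.
\end{corollary}

\begin{remark}\label{remknown}
To measure the value of the basis we need a benchmark. If $r=d$ and a valid $T$ is given to the statistician, both theorems hold with $\gamma$ replaced by $1$. In that case Step 2 returns the span of the $d$ Lasso fits that E-CCA computes for $Ty$. The changes in the proofs are given at the ends of Sections \ref{secupper} and \ref{seclower}.
\end{remark}

\section{Examples}\label{secexamples}

We evaluate \eqref{rate} for $r=d$, where it becomes
\begin{align}\label{fullrank}
n\psi(s)=d+\max\left\{s\sqrt d,\ \min\left((ds)^{3/4},\ \frac{ds}{\sqrt n\,\tau}\right)\right\}.
\end{align}
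Logarithmic factors are ignored in this section.

\subsection{Example 1}

Let $\tau=0$, so that only the gap below $\rho_1$ restricts the other correlations. Then \eqref{fullrank} gives \eqref{headline}. The dominant term is $d$ for $s\le d^{1/3}$, it is $(ds)^{3/4}$ for $d^{1/3}\le s\le d$, and it is $s\sqrt d$ for $s\ge d$. Table \ref{tab} compares this with the earlier bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Basis & $n\times$ squared error & At $s=\sqrt d$\\
\midrule
Bound for E-CCA \cite{wangzhou} & known & $d^2+ds$ & $d^2$\\
Bound for sparse CCA \cite{gmrz} & unknown & $ds$ & $d^{3/2}$\\
Minimax rate, Theorems \ref{thmupper} and \ref{thmlower} & unknown & $d+(ds)^{3/4}+s\sqrt d$ & $d^{9/8}$\\
Benchmark, Remark \ref{remknown} & known & $d+s\sqrt d$ & $d$\\
\bottomrule
\end{tabular}
\caption{Errors for a well-separated leading canonical pair.}\label{tab}
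\end{table}

\subsection{Example 2}

Suppose that $d+s\sqrt d\ll n\ll(ds)^{3/4}$. By \eqref{fullrank} and Corollary \ref{cor}, the threshold for consistent estimation of $b_1$ is
\[
\tau\approx \frac{ds}{n^{3/2}}.
\]
For instance, let $s$, $n$ and $p$ be of orders $d^{1/2}$, $d^{17/16}$ and $d^2$, and let $\tau=d^{-\xi}$. Uniformly consistent estimation is possible for $0<\xi<3/32$ and impossible for $\xi\ge3/32$. On both sides of the threshold, $\rho_1$ and the gap below it are bounded away from zero. This differs from the model of \cite{gmrz}, in which the rate does not depend on the residual correlations.

\section{Conclusions and discussion}\label{secconclusion}

The assumption behind E-CCA, that each response has its own sparse regression, keeps most of its statistical value when the responses are mixed by an unknown matrix. The loss is a factor $\gamma^{-1/2}$ in one term of the rate. It is attained by a model in which many weak regressions add up along the leading direction while revealing little about the basis.

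Several questions remain. Algorithm \ref{alg} takes exponential time, and we do not know whether any polynomial-time method is uniformly consistent in this model for $n\ll ds$. A factor of at most $\log p$ separates the two bounds. The bound for $a_1$ alone matches our lower bound of order $d/n$ when $\log p+n\bar\psi^2\lesssim d$, and we make no claim that it is optimal otherwise. Finally, the proofs use the Gaussian assumption, and they cover invertible changes of $y$ but not the deletion of principal components.

\section{Proof of Theorem \ref{thmupper}}\label{secupper}

Replacing $n$ by $N$ changes $\bar\psi$ and $\delta$ by bounded factors, so in this section $n$ denotes the batch size. Write $L=\log p$, $\gamma=\gamma(sL)$, $\Sigma=\Sigma_{xx}$ and $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. By hypothesis,
\begin{align}\label{small}
d+sL\sqrt{r/\gamma}\le cn
\end{align}
for a constant $c$ that we may take as small as we wish. In particular $d+L\le cn$.

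Lemma \ref{lemgauss} collects standard Gaussian inequalities. Lemma \ref{lemsubspace} analyzes Step 2, Lemma \ref{lemmaurey} supplies the sparse correction, and Lemma \ref{lemoracle} analyzes Step 3.

\begin{lemma}[\cite{davidson,rudelson,laurent}]\label{lemgauss}
(i) Let $\Xi$ be an $N_1\times N_2$ standard Gaussian matrix and let $u>0$. With probability at least $1-2e^{-u^2/2}$, every unit vector $v$ satisfies
\[
\sqrt{N_1}-\sqrt{N_2}-u\le\|\Xi v\|\le\sqrt{N_1}+\sqrt{N_2}+u.
\]
(ii) Let $g$ be a standard Gaussian vector, let $A$ be symmetric and let $t>0$. With probability at least $1-2e^{-t}$, we have $|g^\top Ag-\tr A|\le C(\sqrt t\|A\|_F+t\|A\|)$.

\noindent(iii) If $A\succeq0$, then $g^\top Ag\ge\tr A-2\sqrt t\|A\|_F$ with probability at least $1-e^{-t}$.
\end{lemma}

By Lemma \ref{lemgauss}(i), with probability at least $1-C/p$ the whitened response from Step 1 satisfies $I/2\preceq\Sigma_{yy}\preceq2I$. We condition on such a first batch. The assumptions and the losses are invariant, so we may work in the whitened coordinates. There,
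\begin{align}\label{white}
\Sigma_{\epsilon\epsilon}\preceq2I,\qquad \|T\|\le\sqrt{2K},\qquad\|T^{-1}\|\le\sqrt{2K}.
\end{align}
Put $M=B_*\Sigma^{1/2}$. The singular values of $\Sigma_{yy}^{-1/2}M$ are the canonical correlations. Hence $M$ has some rank $r_*\le r$, and its nonzero singular values lie in $[\tau/\sqrt2,\sqrt2]$. Let $\beta_1^\top,\dots,\beta_d^\top$ be the rows of $TB_*$. Since $\|\beta_i\|_\Sigma^2\le{\rm Var}((Ty)_i)\le K$, we have $\|\beta_i\|\le K$.

For a subspace $V\subset\RR^p$, let $\Pi_V$ be the orthogonal projector onto $\Sigma^{1/2}V$, and set
\[
\Delta(V)=\|M(I-\Pi_V)\|_F.
\]
In each batch, $E=Y-B_*X$ denotes the noise matrix, which is independent of $X$.

\begin{lemma}\label{lemsubspace}
With probability at least $1-C/p$, the subspace $\hat V=\hat V_{r_*,s}$ satisfies $n\Delta(\hat V)^2\lesssim rsL/\gamma$.
\end{lemma}

\begin{proof}
We may assume $r_*\ge1$. Let $\mathcal V=\mathcal V_{r_*,s}$ and $t=7rsL$. Then
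\[
|\mathcal V|\le\{p(2p^3+1)\}^{rs}\le p^{5rs},\qquad |\mathcal V|e^{-t}\le p^{-2}.
\]
Put $F=B_*X$ and $R_V=\|F(I-P_V)\|_F$. Almost surely, $P_V$ has rank $r_*$ for every $V\in\mathcal V$.

We first relate $R_V$ to $\Delta(V)$. The matrix $\tilde X=\Sigma^{-1/2}X$ is standard Gaussian, and $P_V$ projects onto the row space of $\Pi_V\tilde X$. Therefore
\[
F(I-P_V)=M(I-\Pi_V)\tilde X(I-P_V),
\]
where $(I-\Pi_V)\tilde X$ is independent of $P_V$. So $R_V^2$ is distributed as a weighted sum of independent $\chi^2_{n-r_*}$ variables. The weights are the squared singular values of $M(I-\Pi_V)$, which are at most $2$ and sum to $\Delta(V)^2$. With $D_V=(n-r_*)\Delta(V)^2=\EE R_V^2$, Lemma \ref{lemgauss}(iii) gives
\begin{align}\label{insample}
R_V^2\ge D_V-2\sqrt{2D_Vt}\ge D_V/2-4t\qquad\text{for all }V\in\mathcal V,
\end{align}
with probability at least $1-p^{-2}$.

Next we exhibit a good member of $\mathcal V$. Choose $r_*$ of the vectors $\beta_i$ that span a parallelepiped of maximal volume. By Cramer's rule, every $\beta_i$ is a combination of the chosen ones with coefficients in $[-1,1]$. Multiply the chosen vectors by $p^3/K$ and round their entries to the nearest integers. The span of the results, enlarged by coordinate vectors if its dimension is below $r_*$, is some $V_0\in\mathcal V$. Every $\beta_i$ is within Euclidean distance $Kr\sqrt s\,p^{-3}$ of $V_0$. By \eqref{white},
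\[
\Delta(V_0)\lesssim r\sqrt{ds}\,p^{-3}\le 1/p.
\]
Since $n\le p$, Markov's inequality gives $R_{V_0}\le1$ with probability at least $1-C/p$.

The subspace $\hat V$ minimizes
\begin{align}\label{expand}
\|Y(I-P_V)\|_F^2=R_V^2+2\langle F(I-P_V),E\rangle-\tr(EP_VE^\top)+\|E\|_F^2
\end{align}
over $\mathcal V$. Condition on $X$. The inner product in \eqref{expand} is centered Gaussian with variance at most $2R_V^2$. The variable $\tr\{E(P_V-P_{V_0})E^\top\}$ is a quadratic form in a standard Gaussian vector, with matrix $\Sigma_{\epsilon\epsilon}\otimes(P_V-P_{V_0})$. This matrix has trace zero, because the two projectors have equal rank. Its spectral norm is at most $2$, and its Frobenius norm is at most $2\sqrt d\|P_V-P_{V_0}\|_F$. Apply the Gaussian tail bound and Lemma \ref{lemgauss}(ii) to each $V\in\mathcal V$, and compare \eqref{expand} at $\hat V$ and $V_0$. With probability at least $1-C/p$, the number $R=R_{\hat V}+1$ satisfies
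\begin{align}\label{basic}
R^2\lesssim t+\sqrt t\,R+\sqrt{dt}\,\|P_{\hat V}-P_{V_0}\|_F.
\end{align}

There are two bounds for the last norm. It is always at most $\sqrt{2r}$. If $\tau>0$, Lemma \ref{lemgauss}(i) shows that, with probability at least $1-C/p$, the matrix $F$ has rank $r_*$ and smallest nonzero singular value at least $\tau\sqrt{n/8}$. If $P_*$ projects onto its row space, then for all $V\in\mathcal V$,
\[
\|P_V-P_*\|_F^2=2\|P_*(I-P_V)\|_F^2\le\frac{16R_V^2}{n\tau^2}.
\]
Thus $\|P_{\hat V}-P_{V_0}\|_F\le4R/(\sqrt n\tau)$. Solving \eqref{basic} with each of the two bounds gives
\[
R^2\lesssim t+\min\left(\sqrt{drt},\ \frac{dt}{n\tau^2}\right)
\le t\left\{1+\min\left(\sqrt{\frac d{sL}},\ \frac d{n\tau^2}\right)\right\}\le\frac{2t}{\gamma}.
\]
Together with \eqref{insample}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lemmaurey}
For every subspace $V$, unit vector $a\in\RR^d$ and integer $q\ge1$, there are a set $J$ with $|J|\le qs$ and a vector $v\in V+\RR^J$ such that
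\[
\|v-B_*^\top a\|_\Sigma^2\le4K^2\Delta(V)^2/q.
\]
\end{lemma}

\begin{proof}
Put $u=(T^{-1})^\top a$, so that $B_*^\top a=\sum_iu_i\beta_i$. Put $w_i=(I-\Pi_V)\Sigma^{1/2}\beta_i$. By the Cauchy--Schwarz inequality and \eqref{white},
\[
\Lambda:=\sum_i|u_i|\|w_i\|\le\|u\|\,\|TM(I-\Pi_V)\|_F\le2K\Delta(V).
\]
If $\Lambda=0$, then $B_*^\top a\in V$. Otherwise consider the random vector that equals $\Lambda\,{\rm sign}(u_i)w_i/\|w_i\|$ with probability $|u_i|\|w_i\|/\Lambda$. It has mean $\sum_iu_iw_i$ and norm $\Lambda$. The average of $q$ independent copies therefore has mean squared distance at most $\Lambda^2/q$ from that mean. Hence some combination $\tilde v$ of at most $q$ of the $\beta_i$ satisfies
\[
\|(I-\Pi_V)\Sigma^{1/2}(B_*^\top a-\tilde v)\|^2\le\Lambda^2/q.
\]
Let $J$ be the support of $\tilde v$, and let $v=\tilde v+\Sigma^{-1/2}\Pi_V\Sigma^{1/2}(B_*^\top a-\tilde v)$.
\end{proof}

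\begin{lemma}\label{lemoracle}
Condition on the first two batches. With probability at least $1-C/p$, for all $a\in\mathcal N$, all $J_*$ with $|J_*|\le n/(100L)$ and all $v_*\in\hat V+\RR^{J_*}$,
\[
\|\hat v(a)-B_*^\top a\|_\Sigma^2\lesssim\|v_*-B_*^\top a\|_\Sigma^2+\frac{d+L+|J_*|L}{n}.
\]
\end{lemma}

\begin{proof}
Consider the subspaces
\[
U=\hat V_{l,j}+\hat V+{\rm range}(B_*^\top)+\RR^J,\qquad |J|\le n/(50L).
\]
Each has dimension at most $3d+|J|$. For a given size of $J$, there are at most $p^{|J|+2}$ of them. Apply Lemma \ref{lemgauss}(i) with $u^2=2(|J|+4)L$, first to $X$ restricted to $U$ and then, given $X$, to $EP_U$. By \eqref{small}, $\sqrt{3d+|J|}+u\le\sqrt n/2$. So with probability at least $1-C/p$, every such $U$ satisfies
\begin{align}
&\tfrac12\sqrt n\|v\|_\Sigma\le\|X^\top v\|\le\tfrac32\sqrt n\|v\|_\Sigma\qquad(v\in U),\label{iso}\\
&\|EP_U\|^2\le2\big(\sqrt d+\sqrt{3d+|J|}+u\big)^2\le18|J|L+48(d+L).\label{noise}
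\end{align}

Fix $a$. Let $l,j,\hat J$ be selected in Step 3, and form $U$ with $J=\hat J\cup J_*$. Write $e=\|X^\top(\hat v(a)-B_*^\top a)\|$ and $e_*=\|X^\top(v_*-B_*^\top a)\|$. The definition of $\hat v(a)$ gives
\[
e^2+60|\hat J|L\le e_*^2+60|J_*|L+2\langle E^\top a,X^\top(\hat v(a)-v_*)\rangle.
\]
The last term is at most $2\|EP_U\|(e+e_*)\le e^2/2+e_*^2+3\|EP_U\|^2$. By \eqref{noise}, the part involving $|\hat J|$ is at most $54|\hat J|L$, and the penalty absorbs it. Hence $e^2\lesssim e_*^2+d+L+|J_*|L$, and \eqref{iso} gives the claim.
\end{proof}

We now combine the lemmas. Take $q=\lceil\sqrt{r/\gamma}\rceil$. By \eqref{small}, $qs\le n/(100L)$. Lemmas \ref{lemsubspace}--\ref{lemoracle} give
\[
\max_{a\in\mathcal N}\|\hat v(a)-B_*^\top a\|^2\lesssim\frac{rsL}{n\gamma q}+\frac{d+qsL}{n}\lesssim\bar\psi.
\]
By its definition, $\hat B$ satisfies the same bound in place of $B_*$. Since $\mathcal N$ is a $1/2$-net,
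\begin{align}\label{opbound}
\|\hat B-B_*\|\le2\max_{a\in\mathcal N}\|(\hat B-B_*)^\top a\|\lesssim\sqrt{\bar\psi}.
\end{align}

Condition on the first three batches. The residual $y-\hat Bx$ is Gaussian with covariance $\Sigma_{\epsilon\epsilon}+(\hat B-B_*)\Sigma(\hat B-B_*)^\top$. By Lemma \ref{lemgauss}(i), with probability at least $1-C/p$ both sample covariances in Step 4 are within $C\sqrt{(d+L)/n}$ of their means. With \eqref{opbound}, this yields
\[
\|\hat\Sigma-\Sigma_{yy}\|+\|\hat H-H\|\lesssim\delta.
\]
The quotients $a^\top\hat Ha/a^\top\hat\Sigma a$ and $a^\top Ha/a^\top\Sigma_{yy}a$ then differ by at most $C\delta$, uniformly in $a\neq0$. The Courant--Fischer formula gives $|\hat\lambda_k-\rho_k^2|\lesssim\delta$ for all $k$.

It follows that $\|(H-\rho_k^2\Sigma_{yy})\hat a_k\|\lesssim\delta$. Expand $\hat a_k=\sum_lc_la_l$, choosing the sign of $a_k$ so that $c_k\ge0$. By \eqref{eigen} and the normalization of $\hat a_k$,
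\[
\sum_lc_l^2(\rho_l^2-\rho_k^2)^2\lesssim\delta^2,\qquad\Big|\sum_lc_l^2-1\Big|\lesssim\delta.
\]
Thus $(\sum_{l\ne k}c_l^2)^{1/2}$ and $|c_k-1|$ are both at most $C\delta/g_k$, which is the bound on $\ell_a$. Finally, $\|B_*^\top a_k\|\ge\rho_k/\sqrt K$ and
\[
\|\hat B^\top\hat a_k-B_*^\top a_k\|\lesssim\sqrt{\bar\psi}+\delta/g_k\lesssim\sqrt{\bar\psi}/g_k.
\]
The inequality $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|w\|$ gives the bound on $\ell_b$. \qed

\medskip
For Remark \ref{remknown}, let $\hat\beta_i$ be the Lasso estimate for the response $(Ty)_i$, with penalty a sufficiently large constant multiple of $\sqrt{nL}$. For $n\ge CsL$, it satisfies $\|\hat\beta_i-\beta_i\|^2\lesssim sL/n$ with probability at least $1-Cp^{-2}$ \cite{bickel,raskutti}. The span $\hat V$ of these $d$ vectors then has $n\Delta(\hat V)^2\lesssim dsL$. This is Lemma \ref{lemsubspace} with $r=d$ and $\gamma=1$, and the rest of the proof is unchanged.

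\section{Proof of Theorem \ref{thmlower}}\label{seclower}

All constants in this section are absolute. Lemmas \ref{lemaffinity} and \ref{lemmoment} are used to bound a chi-square divergence. Lemma \ref{lemnorm} bounds the norm of a random sparse matrix.

\begin{lemma}\label{lemaffinity}
For a vector $v$ with $\|v\|<1$, let $f_v$ be the centered Gaussian density with covariance $\begin{pmatrix}I&v\\v^\top&1\end{pmatrix}$. Then $\int f_vf_{v'}/f_0=(1-v^\top v')^{-1}$.
\end{lemma}

\begin{proof}
Write the two covariances as $I+D$ and $I+D'$. Both lie strictly between $0$ and $2I$, so the Gaussian integral converges, and it equals $\det(I-DD')^{-1/2}$. The matrix $DD'$ is block diagonal with blocks $vv'^\top$ and $v^\top v'$. The determinant is therefore $(1-v^\top v')^2$.
\end{proof}

\begin{lemma}\label{lemmoment}
Let $z,z'$ be independent copies of a bounded random vector, and let $\Gamma\succeq0$. For every integer $i\ge1$,
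\[
0\le\EE(z^\top\Gamma z')^i\le\|\Gamma\|^i\,\EE(z^\top z')^i.
\]
\end{lemma}

\begin{proof}
With $v=\EE z^{\otimes i}$, the two expectations are $v^\top\Gamma^{\otimes i}v$ and $\|v\|^2$.
\end{proof}

\begin{lemma}\label{lemnorm}
Divide $\kappa h$ coordinates into $\kappa$ blocks of size $h$. Let $w_1,\dots,w_m\in\{0,1\}^{\kappa h}$ each have exactly one $1$ in every block, with all positions uniform and independent. Put $z_j=w_j-\mathbf 1/h$. Then
\[
\EE\|(z_1,\dots,z_m)\|\lesssim\sqrt{\kappa+m/h}+\sqrt{\log(\kappa h+m)}.
\]
\end{lemma}

\begin{proof}
If $h=1$, the matrix is zero. Otherwise let $\eta$ be a $\kappa h\times m$ matrix of independent Bernoulli$(1/h)$ variables. In each block of each column, choose a position uniformly among those where $\eta$ is largest. This produces vectors $w_j$ with the required law.

By symmetry, the chosen position is independent of the block sum of $\eta$. Given that position, the chosen entry has mean $1-(1-1/h)^h$, the block sum has mean $1$, and the other entries have equal means. Consequently
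\[
\EE(\eta-\EE\eta\mid w_1,\dots,w_m)=\{1-(1-1/h)^{h-1}\}\,(z_1,\dots,z_m).
\]
The factor in braces is at least $1/2$. By Jensen's inequality, it suffices to bound $\EE\|\eta-\EE\eta\|$.

An $N_1\times N_2$ matrix with independent centered entries, bounded by $1$ and of variance at most $\pi$, has expected norm at most $C\{\sqrt{\pi(N_1+N_2)}+\sqrt{\log(N_1+N_2)}\}$. This is the bound of Bandeira and van Handel \cite[Section 3]{bvh}, after symmetrization and passage to the symmetric dilation. Apply it with $\pi=1/h$.
\end{proof}

We turn to the theorem. In all distributions below, $\Sigma_{xx}=I$ and $\Sigma_{\epsilon\epsilon}=I$. If $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of $B_*B_*^\top$, then $\rho_k^2=\nu_k/(1+\nu_k)$, and the canonical vectors are proportional to the singular vectors of $B_*$. Let $\mu\in(0,1/10]$ be a small absolute constant, and put $\phi(s)=s\sqrt{r/\gamma(s)}$. We will use the following consequence of Markov's inequality:
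\begin{quote}
$(*)$ If each of $m$ signs is guessed wrongly with probability at least $1/4$, then with probability at least $1/7$ there are at least $m/8$ wrong guesses.
\end{quote}

\paragraph{The term $d/n$.}
Let $\sigma$ be uniform on $\{\pm1\}^{d-1}$. Let $B_*$ have first column $f=(1,\mu\sigma^\top/\sqrt n)^\top$ and all other columns zero. The distribution belongs to $\mathcal P_1(s,r,\tau)$, with $T=I$, and $a_1$ is $f$ times a number in $[1/2,1]$. Two samples that differ in one sign have Kullback--Leibler divergence $2\mu^2$, and hence total variation distance at most $\mu$. So $(*)$ applies to every estimator of $\sigma$.

Given $\hat a_1$, change its sign if necessary so that its first entry is nonnegative, and guess $\sigma$ from the signs of its other entries. Then $\|\hat a_1+a_1\|\ge1/2$ always, and $\|\hat a_1-a_1\|^2\gtrsim d/n$ with probability at least $1/7$. As $\Sigma_{yy}\succeq I$, this bounds $\ell_a$ from below. For $\hat B$, guess $\sigma$ from its first column. This proves the theorem when $\phi(s)<d$.

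\paragraph{Choice of parameters.}
From now on $\phi(s)\ge d$. The function $\phi$ is increasing, with $\phi(1)\le d^{3/4}$ and $\phi(s+1)\le2\phi(s)$. If $\phi(s)>n/2$, replace $s$ by the largest integer at which $\phi\le n/2$. This shrinks the class and leaves $\phi(s)>n/4\ge d$. We may thus assume $d\le\phi(s)\le n/2$, and it suffices to prove a lower bound of order $\phi(s)/n$.

Write $\gamma=\gamma(s)$. We claim that
\begin{align}\label{param}
1\le\sqrt{r\gamma}\le s,\qquad s\ge d^{1/3}.
\end{align}
Indeed, $\phi(s)\ge d$ gives $s\ge d\sqrt{\gamma/r}\ge\sqrt{d\gamma}\ge\sqrt{r\gamma}$, which settles the case $\gamma=1$. If $\gamma<1$, then $s<d$ and $\gamma\ge\sqrt{s/d}$. Hence $s^2\ge d\gamma\ge\sqrt{sd}$ and $\sqrt{r\gamma}=\gamma\phi(s)/s\ge\sqrt{d/s}\ge1$.

Set
\[
\kappa=\left\lceil\frac{\sqrt{r\gamma}}{10}\right\rceil,\quad
h=\left\lceil\frac{\sqrt{r/\gamma}}{10}\right\rceil,\quad
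r_0=\kappa h,\quad s_0=\lfloor s/3\rfloor,\quad m=hs_0,\quad\theta=\mu\sqrt{h/\kappa},
\]
and let $d'=d-1$. We have $\lceil t/10\rceil\le t$ for $t\ge1$. Also $r_0\le0.11r+\sqrt r/10+1$, because $\sqrt{r/\gamma}\le r$. So for large $d_0$,
\begin{align}\label{param2}
\kappa\le\min(h,s),\quad r_0\le\min(r,d'/8),\quad \frac{\phi(s)}{40}\le m\le\frac{\phi(s)}3,\quad\theta^2\le\frac{10\mu^2}{\gamma}.
\end{align}
In particular, $m_1:=1+r_0+m\le n\le p$.

\paragraph{The prior.}
Let $u=\mathbf 1/\sqrt{r_0}\in\RR^{r_0}$ and $Q=I-uu^\top$. Draw $w_1,\dots,w_m$ as in Lemma \ref{lemnorm}, and note that $z_j=Qw_j$. Independently, draw $\sigma$ uniformly from $\{\pm1\}^m$, and draw $G\in\RR^{d'\times r_0}$ with independent $N(0,1/d')$ entries. Define
\[
A=\begin{pmatrix}u^\top\\GQ\end{pmatrix},\qquad
W=\theta(\sigma_1w_1,\dots,\sigma_mw_m),\qquad
S=\Big(u,\ 4\tau I_{r_0},\ \frac{W}{3\sqrt n},\ 0\Big)\in\RR^{r_0\times p},
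\]
and let $B_*=AS$. The first column of $S$ creates the leading correlation, and the second block enforces Assumption \ref{asspec}. The third block carries the signs $\sigma$. With $e_1$ the first coordinate vector of $\RR^d$,
\[
Au=e_1,\qquad A^\top e_1=u,\qquad W^\top u=\mu\sigma.
\]

Let $\mathcal G$ be the event that the singular values of $G$ lie in $[1/2,3/2]$ and every row of $W$ has at most $2s_0$ nonzero entries. The number of nonzero entries in a row is binomial with mean $s_0$. Lemma \ref{lemgauss}(i) and Chernoff's bound give
\[
{\rm Pr}(\mathcal G^c)\le2e^{-d'/100}+de^{-s_0/3}.
\]
By \eqref{param}, this is at most $1/50$ for large $d_0$.

On $\mathcal G$, the rows of $S$ have at most $2s_0+2\le s$ nonzero entries. The singular values of $A$ lie in $[1/2,3/2]$, because $A^\top A=uu^\top+QG^\top GQ$. Bounding $\|W\|^2$ by the product of the largest absolute row and column sums gives $\|W\|^2\le2\theta^2\kappa s_0=2\mu^2m$. Now
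\begin{align}\label{BB}
B_*B_*^\top=\big(e_1e_1^\top+16\tau^2AA^\top\big)+\frac{AWW^\top A^\top}{9n}.
\end{align}
The matrix in parentheses has eigenvector $e_1$ with eigenvalue $1+16\tau^2$, and its other eigenvalues are at most $36\tau^2\le0.09$. The last term is positive semidefinite with norm at most $\mu^2$. Hence $1\le\nu_1\le1.05$ and $\nu_2\le0.1$, so $\rho_1^2-\rho_2^2\ge1/4$. The rank of $B_*$ is at most $r_0$. Since $\nu_{r_0}\ge4\tau^2$, we have $\rho_{r_0}\ge\tau$.

Let the columns of $A_\perp$ be an orthonormal basis of the orthogonal complement of the range of $A$, and put $T=(A,A_\perp)^{-1}$. The nonzero rows of $TB_*$ are those of $S$. The singular values of $T$ lie in $[2/3,2]$, so the eigenvalues of $T\Sigma_{yy}T^\top$ lie in $[1/9,9]$. Thus on $\mathcal G$ the distribution belongs to $\mathcal P_1(s,r,\tau)$.

\paragraph{From the canonical vector to the signs.}
Stay on $\mathcal G$. By \eqref{BB} and the Davis--Kahan theorem, a unit leading eigenvector $a$ of $B_*B_*^\top$ satisfies $\|a-e_1\|\le C\mu^2$. For small $\mu$, the first entry of $b_1=B_*^\top a/\sqrt{\nu_1}$ is then at least $1/2$. The $m$ entries of $b_1$ that correspond to $W$ form the vector $\omega(\sigma+\zeta)$, where
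\[
\omega=\frac{\mu}{3\sqrt{n\nu_1}},\qquad\zeta=\frac{W^\top A^\top(a-e_1)}{\mu},\qquad\|\zeta\|\le C\mu^2\sqrt m\le\frac{\sqrt m}{10}.
\]
Given $\hat b_1$, change its sign if necessary so that its first entry is nonnegative, and guess $\sigma$ from the signs of these $m$ entries. Then $\|\hat b_1+b_1\|\ge1/2$. If at least $m/8$ guesses are wrong, we also have $\|\hat b_1-b_1\|\ge\omega(\sqrt{m/8}-\sqrt m/10)$, and therefore
\begin{align}\label{losssign}
\ell_b(\hat b_1)\gtrsim m/n\gtrsim\phi(s)/n.
\end{align}
The same conclusion holds for the loss of $\hat B$, because the first row of $B_*$ contains $\mu\sigma^\top/(3\sqrt n)$ and $\Sigma_{yy}\preceq3I$.

\paragraph{A more informative experiment.}
Suppose that we observe the $d\times m_1$ matrix
\[
Z=A\big(3\sqrt n\,u,\ 12\sqrt n\,\tau I_{r_0},\ W\big)+\Xi,
\]
where $\Xi$ is standard Gaussian. Draw independent standard Gaussian matrices $X\in\RR^{p\times n}$ and $\Xi'\in\RR^{d\times n}$, and let $X_0$ consist of the first $m_1$ rows of $X$. Except with probability $2e^{-n/2}\le1/50$, we have $\|X_0\|\le3\sqrt n$. For such $X$, the matrix
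\[
Y=\frac{ZX_0}{3\sqrt n}+\Xi'\Big(I-\frac{X_0^\top X_0}{9n}\Big)^{1/2}
\]
equals $B_*X$ plus standard Gaussian noise. So the sample can be simulated from $Z$, up to total variation distance $1/50$.

It remains to show that every guess of $\sigma_j$ based on $Z$, randomized or not, is wrong with probability at least $1/4$. Then $(*)$ implies that $\mathcal G$ and \eqref{losssign} hold together with probability at least $1/7-2/50>1/10$ under the prior, which gives the theorem.

\paragraph{Testing one sign.}
Fix $j$, and reveal $(\sigma_l,w_l)$ for all $l\ne j$. The matrix $G$ and the vector $w_j$ stay hidden. Given $\sigma_j$, the first row of $Z$ is independent of the other rows. It depends on $\sigma_j$ only through one $N(\mu\sigma_j,1)$ entry. It therefore contributes at most $\mu$ to the total variation distance between the laws of $Z$ for $\sigma_j=1$ and $\sigma_j=-1$.

Let $D=Q(3\sqrt n\,u,\ 12\sqrt n\,\tau I_{r_0},\ W_{-j})$, where $W_{-j}$ is $W$ without column $j$. This matrix is known. Given $(\sigma_j,w_j)$, the other $d'$ rows of $Z$ are, after reordering the columns, independent copies of
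\[
\big(D^\top g+\xi,\ \ \sigma_j\theta z_j^\top g+\xi_0\big),
\]
where $g\sim N(0,I/d')$ and $(\xi,\xi_0)$ is an independent standard Gaussian vector. The first component has covariance $\Omega=I+D^\top D/d'$. The second has variance $v_0=1+\theta^2(\kappa-\kappa/h)/d'$. Neither depends on $(\sigma_j,w_j)$. After both components are standardized, a row has the density $f_v$ of Lemma \ref{lemaffinity}, with
\[
v=\frac{\sigma_j\theta\,\Omega^{-1/2}D^\top z_j}{d'\sqrt{v_0}}.
\]

Fix $\sigma_j$ and average over $w_j$. Let $\chi^2$ be the chi-square divergence of the resulting law of the $d'$ rows from $f_0^{\otimes d'}$. Let $(w,z)$ and $(w',z')$ be independent copies of $(w_j,z_j)$. Lemma \ref{lemaffinity} gives
\begin{align}\label{chi}
1+\chi^2=\EE\left(1-\frac{\theta^2z^\top\Gamma z'}{d'v_0}\right)^{-d'},\qquad
\Gamma=\frac{D\Omega^{-1}D^\top}{d'}=DD^\top(d'I+DD^\top)^{-1}.
\end{align}

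We claim that $\theta^2\|\Gamma\|\le C\mu^2$ with probability at least $3/4$ over the revealed variables. If $\gamma=1$, this follows from $\|\Gamma\|\le1$ and \eqref{param2}. Suppose that $\gamma<1$, so that
\[
n\tau^2\le\gamma d,\qquad s\le\gamma^2d.
\]
By \eqref{param} and \eqref{param2}, $\kappa+m/h\le2s$ and $\kappa h+m\le2ds\le2s^4$. Lemma \ref{lemnorm} and Markov's inequality give $\|\sum_{l\ne j}z_lz_l^\top\|\le Cs$ with probability at least $3/4$. On that event,
\[
\|\Gamma\|\le\frac{\|DD^\top\|}{d'}\le\frac{144n\tau^2+C\theta^2s}{d'}\le C\gamma,
\]
where the last constant does not depend on $\mu$. Multiplying by $\theta^2\le10\mu^2/\gamma$ proves the claim.

Choose $\mu$ so small that the claim gives $\theta^2\|\Gamma\|\le1/100$. The function $(1-t)^{-d'}$ has nonnegative Taylor coefficients, and $\|z\|^2\le\kappa\le d'$, so Lemma \ref{lemmoment} applies to \eqref{chi} term by term. Moreover, $z^\top z'=w^\top w'-\kappa/h\le w^\top w'$, and $w^\top w'$ is binomial with parameters $\kappa$ and $1/h$. Using $v_0\ge1$ and $\kappa\le h$, we obtain
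\begin{align}\label{overlap}
1+\chi^2\le\EE\left(1-\frac{z^\top z'}{100d'}\right)^{-d'}\le\EE e^{w^\top w'/50}\le\exp\left\{\frac\kappa h(e^{1/50}-1)\right\}\le1.021.
\end{align}
For both values of $\sigma_j$, the law of the $d'$ rows is thus within total variation distance $\sqrt{0.021}/2$ of the same reference law. The two laws of $Z$ are within $\mu+\sqrt{0.021}\le1/4$ of each other. Averaged over the revealed variables, their distance is at most $1/4+1/4=1/2$. Every guess of $\sigma_j$ is therefore wrong with probability at least $1/4$, as required. \qed

\medskip
For Remark \ref{remknown}, repeat the construction with $\gamma=1$ and with a fixed $G$ whose singular values lie in $[1/2,3/2]$. Then $T$ is fixed and the columns of $Z$ are independent. The column that carries $\sigma_j$ is a mixture of the laws $N(\sigma_j\theta Aw_j,I)$. By Lemma \ref{lemmoment}, its divergence from $N(0,I)$ satisfies
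\[
1+\chi^2=\EE\exp(\theta^2w^\top A^\top Aw')\le\EE\exp(23\mu^2w^\top w').
\]
For small $\mu$ this is bounded as in \eqref{overlap}, and the rest of the argument is the same.

\begin{thebibliography}{99}

\bibitem{bvh} Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\em The Annals of Probability}, 44(4):2479--2506.

\bibitem{baraud} Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. {\em Bernoulli}, 8(5):577--606.

\bibitem{bickel} Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\em The Annals of Statistics}, 37(4):1705--1732.

\bibitem{birge} Birg\'e, L. and Massart, P. (2001). Gaussian model selection. {\em Journal of the European Mathematical Society}, 3(3):203--268.

\bibitem{cck} Cai, T.~T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

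\bibitem{caizhang} Cai, T.~T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. {\em The Annals of Statistics}, 46(1):60--89.

\bibitem{chen} Chen, M., Gao, C., Ren, Z., and Zhou, H.~H. (2013). Sparse CCA via precision adjusted iterative thresholding. arXiv:1311.6186.

\bibitem{collier} Collier, O., Comminges, L., and Tsybakov, A.~B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. {\em The Annals of Statistics}, 45(3):923--958.

\bibitem{davidson} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366.

\bibitem{donnat} Donnat, C. and Tuzhilina, E. (2024). Canonical correlation analysis as reduced rank regression in high dimensions. arXiv:2405.19539.

\bibitem{fu} Fu, B. and Jiang, D. (2026). Minimax and adaptive transfer learning for sparse canonical correlation analysis. arXiv:2610.05735.

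\bibitem{gmrz} Gao, C., Ma, Z., Ren, Z., and Zhou, H.~H. (2015). Minimax estimation in sparse canonical correlation analysis. {\em The Annals of Statistics}, 43(5):2168--2197.

\bibitem{gmz} Gao, C., Ma, Z., and Zhou, H.~H. (2017). Sparse CCA: Adaptive estimation and computational barriers. {\em The Annals of Statistics}, 45(5):2074--2101.

\bibitem{hotelling} Hotelling, H. (1936). Relations between two sets of variates. {\em Biometrika}, 28:321--377.

\bibitem{kltz} Klopp, O., Lu, Y., Tsybakov, A.~B., and Zhou, H.~H. (2017). Structured matrix estimation and completion. arXiv:1707.02090.

\bibitem{kt} Klopp, O. and Tsybakov, A.~B. (2015). Estimation of matrices with row sparsity. arXiv:1509.00319.

\bibitem{laurent} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em The Annals of Statistics}, 28(5):1302--1338.

\bibitem{pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e~5, \'Ecole Polytechnique.

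\bibitem{raskutti} Raskutti, G., Wainwright, M.~J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. {\em Journal of Machine Learning Research}, 11:2241--2259.

\bibitem{ren} Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H.~H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. {\em The Annals of Statistics}, 43(3):991--1026.

\bibitem{rudelson} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\em Electronic Communications in Probability}, 18(82):1--9.

\bibitem{spielman} Spielman, D.~A., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. In {\em Proceedings of the 25th Annual Conference on Learning Theory}.

\bibitem{wangzhou} Wang, W. and Zhou, Y.-H. (2020). Eigenvector-based sparse canonical correlation analysis: Fast computation for estimation of multiple canonical vectors. arXiv:2004.10231.

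\bibitem{xu} Xu, M., Wang, J., and Eldar, Y.~C. (2026). Beyond the flat-spike: Adaptive sparse CCA for decaying and unbalanced signals. arXiv:2604.16435.

\end{thebibliography}

\end{document}
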